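# The Minimax Rate of Cyclic Gradient Access for Smooth Convex Sums with Heavy-Tailed Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a composite finite sum can be minimized when its $n$ convex, $L$-smooth components must be read in a fixed, worst-case cyclic order, with one gradient per visit. We assume that the $i$-th gradient stays within $\sigma_i$ of the full gradient on the whole domain, and that the $\sigma_i$ have $q$-th moment at most $\sigma^q$ for some $q\in(1,2]$. For every number of passes $K\ge2$, we find the dimension-free minimax error up to a factor depending only on $q$. For $q=2$, initial distance $R$, $\kappa=LR^2/\varepsilon$ and $\nu=\sigma R/\varepsilon$, the number of gradient calls needed for accuracy $\varepsilon$, counted in whole passes, has order

$$n+\sqrt\kappa+n\min\{\nu,\sqrt\kappa\}+\min\{\sqrt{n\kappa},\,(n\kappa\nu^2)^{1/3}\}.$$

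So the factor $n$ can be removed from the optimization term, but a term mixing $n$, smoothness and noise is unavoidable. The upper bound comes from a deterministic dual averaging method. The lower bound holds, in high dimension, for all randomized methods with feasible queries.

## 1 Introduction

We consider the problem

$$\min_{x\in\operatorname{dom}\psi}F(x):=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

with convex $L$-smooth components and a simple convex term $\psi$. Let $R$ bound the initial distance to a solution, and let $\sigma$ measure how far the component gradients are from $\nabla f$. For a target accuracy $\varepsilon$, write $\kappa=LR^2/\varepsilon$ and $\nu=\sigma R/\varepsilon$. The cost of solving (1) depends on how the components are accessed.

- **Independent sampling.** Under bounded variance, SGD needs $O(\kappa+\nu^2)$ gradients and accelerated SGD needs $O(\sqrt\kappa+\nu^2)$ [8]. The first summand, called the optimization term, does not involve $n$.
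- **Cyclic access.** The components arrive in the order $1,\dots,n,1,\dots,n,\dots$. The usual convex guarantees have optimization term $n\kappa$ [12, 13]. Accumulating full gradients and accelerating gives $n\sqrt\kappa$.

Gao, Rack and Stich [5] recently studied cyclic access with heavy tails. They bound the $q$-th moment of the noise at the solution by $\sigma_\star^q$. Up to an initialization term, their dual averaging power-prox method needs $O(n\kappa+n(\sigma_\star R/\varepsilon)\kappa^{1/q})$ gradients. They ask whether the factor $n$ in the optimization term can be improved, even under bounded variance, and suggest that it is an artifact of the analysis.

We study this question for all methods with cyclic access. A noise bound at the solution alone cannot remove the factor (Remark 2). We therefore bound the deviations on the whole domain, and find the exact rate under that assumption.

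### 1.1 Our contributions

Let $p=q/(q-1)$. Under Assumptions 1 and 2 below, we prove that the dimension-free complexity of cyclic access, counted in whole passes, is

$$T(\varepsilon)\asymp_q\; n+\sqrt\kappa+n\min\{\nu,\sqrt\kappa\}+\min\Big\{\sqrt{n\kappa},\ (\sqrt\kappa)^{\frac4{p+4}}\,(n\nu^2)^{\frac p{p+4}}\Big\}.\tag{2}$$

No logarithmic factors are hidden.

- **An optimal method.** We show that dual averaging can control a large class of quadratic penalties on its own trajectory, using one proximal step per gradient. Combined with acceleration inside windows of consecutive components, this gives the upper bound (Theorem 1). In particular, $O_q(n+\kappa+n\nu)$ gradients suffice in every fixed order, and so do $O_q(n+\sqrt\kappa+n\nu^2)$.
- **A new obstruction.** One might expect cyclic access to add only the cost $n\nu$ of exchanging information between the two halves of a pass. This is false. For $q=2$, $\nu=n$ and $\kappa=n^4$, that cost and the cost of accelerated SGD are both $O(n^2)$. Cyclic access needs $\Theta(n^{7/3})$ gradients (Proposition 2 and Theorem 2).
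- **The role of the tails.** Apart from constants, the tail exponent enters (2) only through the last term.

### 1.2 Related work

**Incremental gradient methods.** Guarantees for fixed orders include [14, 13, 12, 5], and [19] adds momentum. Koloskova et al. [7] remove $n$ from the optimization term for non-convex problems, assuming bounded variance at every point and measuring stationarity. Liu [11] removes it for smooth convex problems with $\psi=0$, using a fresh random permutation in each pass. We know of no earlier tight bound for a fixed order in our setting.

**Heavy-tailed noise.** Pairing a $q$-th moment of the noise with a $p$-th power of the displacement goes back to mirror descent [15, 21], and it underlies [5]. We use the same pairing, but control the $p$-th power by a quadratic form.

**Lower bounds.** Without a similarity assumption, deterministic methods need $\Omega(n\sqrt\kappa)$ gradients even if they choose the order [22]. Our Proposition 1 adapts the split chain of [1, 22]. See [18] for related results on heterogeneity at the optimum. Proposition 2 uses Nemirovski's maximum function, in smoothed form [15, 6], and Nesterov's quadratic chain [16]. Its new ingredient is a gate that couples them. We also use zero-chains [2] and random rotations [22].

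**Algorithmic ingredients.** We build on dual averaging [17] and the accelerated scheme in [20]. One averaged point per component appears in [10], and nested acceleration in [9]. Binary trees are a standard device for controlling all prefixes of a sequence, as in [4].

## 2 Problem formulation, assumptions, and notation

Norms are Euclidean. We fix $L,\sigma,R>0$ and $q\in(1,2]$, and let $1/p+1/q=1$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient. The function $\psi$ is proper, closed and convex. Problem (1) has a solution $x^\star$, with value $F^\star$, within distance $R$ of a given $x_0\in\operatorname{dom}\psi$.

**Assumption 2.** There are numbers $\sigma_1,\dots,\sigma_n$ such that

$$\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_i\quad\text{for all }x\in\operatorname{dom}\psi,\qquad\frac1n\sum_{i=1}^n\sigma_i^q\le\sigma^q.$$

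This implies the usual pointwise moment condition

$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^q\le\sigma^q\quad\text{for all }x\in\operatorname{dom}\psi.\tag{3}$$

Remark 3 describes what we can prove under (3) alone.

Let $i_t\in\{1,\dots,n\}$ satisfy $i_t\equiv t\pmod n$. At step $t$, a *cyclic method* chooses a point of $\operatorname{dom}\psi$ and receives the value and gradient of $f_{i_t}$ there. Its queries and output are arbitrary measurable functions of the earlier answers and a random seed. It knows $n,L,\sigma,q,R,x_0,\psi$ and the number of passes $K$, but not the individual $\sigma_i$. With $\hat x$ the output after $nK$ steps, define

$$\mathcal E_K=\inf_{\text{cyclic methods}}\ \sup_{d,\ \text{instances}}\ \mathbb E[F(\hat x)-F^\star],\qquad T(\varepsilon)=n\min\{K\ge2:\mathcal E_K\le\varepsilon\}.$$

The supremum is over instances satisfying both assumptions.

## 3 Warmup: dual averaging with a trajectory penalty

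The usual analysis of dual averaging produces a spare term $\sum_t\|z_t-z_{t-1}\|^2$. Using it to bound the drift over a pass costs a factor $n$. We show that a linear correction produces a much stronger spare term.

Fix a horizon $T$. Let $\mathbf 1_t\in\mathbb R^T$ have zeros in its first $t$ entries and ones elsewhere. For a symmetric positive semidefinite matrix $W$, call

$$V(z_1,\dots,z_T)=\sum_{s,t}W_{st}\langle z_s,z_t\rangle$$

*admissible* if $W\mathbf 1_0=0$ and $\mathbf 1_t^\top W\mathbf 1_t\le1$ for all $t$. Thus $V$ is translation invariant and charges at most one for a unit jump.

Given weights $c_t>0$, vectors $g_t$ and a parameter $\gamma>0$, set $z_0=x_0$ and

$$z_t=\arg\min_x\Big\{\sum_{s\le t}c_s\big(\langle g_s,x\rangle+\psi(x)\big)-\frac\gamma2\langle v_t,x\rangle+\frac\gamma2\Big(1-\frac{\theta_t}2\Big)\|x-x_0\|^2\Big\},\tag{4}$$

where

$$v_t=\sum_{s<t}(W\mathbf 1_t)_s(z_s-x_0),\qquad\theta_t=\mathbf 1_t^\top W\mathbf 1_{t-1}.$$

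Cauchy–Schwarz gives $|\theta_t|\le1$, so (4) is one Euclidean proximal step for $\psi$.

**Lemma 1.** If $V$ is admissible, then for every sequence $(g_t)$,

$$\sum_{t=1}^Tc_t\big(\langle g_t,z_t-x^\star\rangle+\psi(z_t)-\psi(x^\star)\big)+\frac\gamma4\sum_{t=1}^T\|z_t-z_{t-1}\|^2+\frac\gamma4V(z_1,\dots,z_T)\le\frac{\gamma R^2}2.$$

*Proof.* Define

$$\Phi_t(x)=\sum_{s\le t}c_s\big(\langle g_s,x-z_s\rangle+\psi(x)-\psi(z_s)\big)+\frac\gamma2\|x-x_0\|^2-\frac\gamma4V(z_1,\dots,z_t,x,\dots,x).$$

The coefficient of $\|x\|^2$ in $V(z_1,\dots,z_t,x,\dots,x)$ is $\mathbf 1_t^\top W\mathbf 1_t\le1$. Hence $\Phi_t$ is $\gamma/2$-strongly convex. By translation invariance, the gradient of this $V$-term at $x=z_t$ is $2v_t+2\theta_t(z_t-x_0)$. The optimality condition of (4) therefore says that $z_t$ minimizes $\Phi_t$. Also, $z_0$ minimizes $\Phi_0$, with value zero.

The definition gives $\Phi_t(z_t)=\Phi_{t-1}(z_t)$, so

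$$\Phi_t(z_t)\ge\Phi_{t-1}(z_{t-1})+\frac\gamma4\|z_t-z_{t-1}\|^2.$$

Sum over $t$ and use $\Phi_T(x^\star)\ge\Phi_T(z_T)$. ∎

For heavy tails we need an admissible form that controls a $p$-th moment. Split $\{1,\dots,N\}$ recursively. An interval $I$ with $|I|\ge2$ has a left child $I^-$ of size $\lceil|I|/2\rceil$ and a right child $I^+$ of size $\lfloor|I|/2\rfloor$. Let $\ell(I)$ be the depth of $I$, with the root at depth zero, and let $\bar y_I$ be the mean of the $y_i$ over $I$. With $\tau=2^{-1/p}$, put

$$V_N(y_1,\dots,y_N)=(1-\tau)\sum_{I:\,|I|\ge2}\tau^{\ell(I)}\|\bar y_{I^-}-\bar y_{I^+}\|^2.$$

**Lemma 2.** The form $V_N$ is admissible. If $\bar y$ is the mean of $y_1,\dots,y_N$, then

$$\Big(\frac1N\sum_{i=1}^N\|y_i-\bar y\|^p\Big)^{1/p}\le2p\sqrt{V_N(y_1,\dots,y_N)}.$$

The proof is in Appendix A.

## 4 Windowed dual averaging for incremental gradients

The method runs for $H$ rounds. A *schedule* divides the steps of a round into consecutive windows $J_1,\dots,J_m$ and assigns weights $\omega_t\in(0,1]$. Each component receives total weight one per round. Let $\Omega_t$ be the sum of the weights in the window of $t$, up to and including step $t$. Define

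$$\mu_j=\sum_{t\in J_j}\omega_t,\qquad\phi_j=\sum_{t\in J_j}\omega_tf_{i_t},$$

so that $\sum_j\mu_j=n$ and $\sum_j\phi_j=nf$. Let $\rho$ be an upper bound on $\omega_t^2/\Omega_t$. We use two schedules.

**Singletons.** A round is one pass, each window is one step, and $\omega_t=1$. Here $m=n$ and $\rho=1$.

**Tents.** Let $m\le n$ be odd. Divide the components into $m$ consecutive blocks of size $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. A round is two passes, hence $2m$ blocks, and we pair consecutive blocks into $m$ windows. Position $s$ in a block of length $l$ gets weight $s/(l+1)$ if the block comes first in its window, and $1-s/(l+1)$ otherwise.

Since $m$ is odd, each block comes once first and once second, so its weights add to one. If a window's first block has length $l$, then $\omega_t^2/\Omega_t\le2/l$ throughout the window. We may therefore take $\rho=4m/n$.

Both schedules satisfy $\mu_j\le2n/m$ and $|J_j|\le4n/m$.

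> **Algorithm 1: Windowed dual averaging**
>
> **Input:** $x_0$, a schedule, $H$, $\gamma$. Set $A_k=k(k+1)/2$, $z_0=x_0$ and $x_j^0=x_0$.
>
> For $k=1,\dots,H$ and $j=1,\dots,m$:
>
> 1. Let $X(z)=(A_{k-1}x_j^{k-1}+kz)/A_k$.
> 2. For each step $t$ of window $j$ in round $k$:
>    - Set $u_t=\big(\sum_{s<t}\omega_sz_s+\omega_tz_{t-1}\big)/\Omega_t$, where the sum is over the current window.
>    - Query $g_t=\nabla f_{i_t}(X(u_t))$.
>    - Compute $z_t$ from (4), with $c_t=k\omega_t$ and the penalty (5).
> 3. Set $\bar z_{k,j}=\mu_j^{-1}\sum_t\omega_tz_t$, summing over the current window, and $x_j^k=X(\bar z_{k,j})$.
>
> **Output:** $\hat x=\frac1n\sum_j\mu_jx_j^H$.

Every query is a convex combination of points of $\operatorname{dom}\psi$.

Let $V_{k,j}$ denote $V_{|J_j|}$ applied to the iterates of window $j$ in round $k$. The penalty is

$$V=\tfrac12(V^{\rm in}+V^{\rm out}),\qquad V^{\rm in}=\sum_{k,j}V_{k,j},\qquad V^{\rm out}=\frac{V_m(A_Hx_1^H,\dots,A_Hx_m^H)}{H^2}.\tag{5}$$

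Since $A_Hx_j^H=\sum_kk\bar z_{k,j}$, this is a fixed, translation-invariant quadratic form in the trajectory.

To check admissibility, consider a scalar trajectory with one unit jump in round $k$. It is nonconstant on at most one window, so $V^{\rm in}\le1$. Up to a common shift, $(A_Hx_j^H)_j=k(0,\dots,0,s,1,\dots,1)$ for some $s\in[0,1]$. This is $k$ times a convex combination of two unit jumps. Convexity of $V_m$ gives $V^{\rm out}\le k^2/H^2\le1$.

### 4.1 Convergence analysis

The analysis has three steps, whose proofs are in Appendix C. Assumptions 1 and 2 hold throughout. First, a window acts as one accelerated step on $\phi_j$, with an error caused by changing the component at every query.

**Lemma 3.** Let $\bar z_t$ be the $\omega$-weighted mean of the iterates of the current window up to step $t$. With all sums taken over window $j$ of round $k$,

$$A_k\phi_j(x_j^k)\le A_{k-1}\phi_j(x_j^{k-1})+k\phi_j(x^\star)+\sum_tc_t\langle g_t,z_t-x^\star\rangle+L\rho\sum_t\|z_t-z_{t-1}\|^2+kE_{k,j},$$

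where $E_{k,j}=\sum_t\omega_t\sigma_{i_t}\big(\|z_t-\bar z_t\|+\|\bar z_{k,j}-\bar z_t\|\big)$.

Second, the inner penalty pays for these errors.

**Lemma 4.** We have $\sum_{k,j}kE_{k,j}\le B_{\rm in}\sqrt{V^{\rm in}}$. Here $B_{\rm in}=0$ for singletons and $B_{\rm in}=24pn\sigma H^{3/2}m^{-1/p}$ for tents.

Third, the outer penalty pays for merging the $m$ averaged points.

**Lemma 5.** With $B_{\rm out}=3pn\sigma H$,

$$nA_Hf(\hat x)\le A_H\sum_j\phi_j(x_j^H)+B_{\rm out}\sqrt{V^{\rm out}}.$$

**Theorem 1.** Under Assumptions 1 and 2, run Algorithm 1 with $\gamma=4L\rho+2(B_{\rm in}+B_{\rm out})/R$. With singletons, after $H$ passes,

$$F(\hat x)-F^\star\le\frac{4LR^2}{nH^2}+\frac{12p\sigma R}H.\tag{6}$$

With tents, for any odd $m\le n$, after $2H$ passes,

$$F(\hat x)-F^\star\le\frac{16mLR^2}{n^2H^2}+\frac{12p\sigma R}H+\frac{96p\sigma R}{m^{1/p}\sqrt H}.\tag{7}$$

*Proof.* We have $\sum_tc_t=nA_H$ and $\hat x=\sum_tc_tz_t/(nA_H)$. Thus $nA_H\psi(\hat x)\le\sum_tc_t\psi(z_t)$. Sum Lemma 3 over all windows and apply Lemmas 4, 5 and 1. The terms $\|z_t-z_{t-1}\|^2$ are absorbed because $\gamma\ge4L\rho$. With $B=B_{\rm in}+B_{\rm out}$, we obtain

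$$\begin{aligned}nA_H(F(\hat x)-F^\star)&\le\frac{\gamma R^2}2+B_{\rm in}\sqrt{V^{\rm in}}+B_{\rm out}\sqrt{V^{\rm out}}-\frac\gamma8(V^{\rm in}+V^{\rm out})\\&\le\frac{\gamma R^2}2+\frac{2B^2}\gamma\le2L\rho R^2+2BR.\end{aligned}$$

Divide by $nA_H\ge nH^2/2$. ∎

In (7), long windows reduce the first term and short windows reduce the last. We show next that no method avoids this trade-off.

## 5 Lower bounds and the minimax rate

Let $n\ge2$. Write $\mathcal S_r$ for the span of the first $r$ coordinate vectors of $\mathbb R^D$. The following reduction is proved in Appendix D.

**Lemma 6.** Let $\varphi_1,\dots,\varphi_n$ be convex and $L/2$-smooth on $\mathbb R^D$, with mean $\varphi$. Suppose they satisfy Assumption 2 on $\mathbb R^D$ with $\sigma/2$ in place of $\sigma$. Suppose also that there are integers $0=r_0\le\dots\le r_{nK}<D$ with

$$\nabla\varphi_{i_t}(\mathcal S_{r_{t-1}})\subseteq\mathcal S_{r_t}\qquad(1\le t\le nK).\tag{8}$$

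Then

$$\mathcal E_K\ge\inf_{y\in\mathcal S_{r_{nK}}}\varphi(y)-\min_{\|y\|\le R}\varphi(y).$$

Splitting a chain between the two halves of a pass gives the first bound, also proved in Appendix D.

**Proposition 1.** $\mathcal E_K\gtrsim\min\{LR^2/K^2,\ \sigma R/K\}$.

For the second bound, we give the first $b$ components an extra term that is a smoothed maximum of $K+1$ pieces. With linear pieces, each of the $b$ queries in a pass could uncover a new piece. We arrange instead that a piece can be lowered substantially only after a chain of length $b$ has been traversed. The chain is shared by all components, so its large curvature adds no dissimilarity.

**Proposition 2.** For every integer $1\le b\le n$,

$$\mathcal E_K\gtrsim\min\Big\{\frac{LR^2}{nbK^2},\ \Big(\frac bn\Big)^{1/p}\frac{\sigma R}{\sqrt K}\Big\}.$$

Moreover, $\mathcal E_K\gtrsim LR^2/(nK)^2$.

*Proof.* **The gate.** Let $\beta(s)$ equal $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-1/2$ for $s\ge1$. A *cell* has coordinates $y=(a,y_1,\dots,y_{2b})$. Put

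$$y_0=\frac a{\sqrt b},\qquad w=\frac1{\sqrt b}\sum_{j=b+1}^{2b}y_j,$$

and define

$$Q=2b^2\sum_{j=1}^{2b}(y_{j-1}-y_j)^2,\qquad P=a+\beta(a-2w)-2\beta(a-w),\qquad C=Q-a+P.$$

We need four properties.

1. *Convexity.* Since $a-w=b^{-1/2}\sum_{j>b}(y_0-y_j)$, Cauchy–Schwarz gives $(a-w)^2\le Q$. Write
$$C=\big[Q-(a-w)^2\big]+\big[(a-w)^2-2\beta(a-w)\big]+\beta(a-2w).$$
Each summand is convex and nonnegative. Hence $C$ is convex and $C\ge0=C(0)$, so $\nabla C(0)=0$. The function $C-P=Q-a$ is also convex.

2. *Closed gate.* If $w=0$, then $P=a-\beta(a)\le1/2$. Also $\partial_wP=-2\beta'(a)+2\beta'(a)=0$, so $\nabla P$ is supported on the coordinate $a$.

3. *Open gate.* Let $e=(1,b^{-1/2},\dots,b^{-1/2})$, so that $\|e\|^2=3$. For $s\ge0$, we have $C(se)=0$ and $P(se)=s$.

4. *Regularity.* The linear forms $a$ and $w$ are orthonormal, and $|\partial_aP|,|\partial_wP|\le2$. Thus $\|\nabla P\|\le3$. The gradient of $P$ is $9$-Lipschitz, and that of $Q$ is $16b^2$-Lipschitz.

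**The components.** Take $M=K+1$ cells $y^1,\dots,y^M$, with coordinates ordered cell by cell. With $\Delta_M$ the probability simplex, set

$$\mathcal C=\sum_{k=1}^MC(y^k),\qquad h=\max_{\pi\in\Delta_M}\Big\{\sum_{k=1}^M\pi_k\xi_k-\frac12\|\pi\|^2\Big\},\qquad\xi_k=-P(y^k)-2k.$$

The first $b$ components are $\mathcal C+h$ and the others are $\mathcal C$. Their mean is $\mathcal C+(b/n)h$.

The function $\mathcal C+h$ is convex. Indeed, for fixed $\pi$, cell $k$ contributes the convex function $(1-\pi_k)C+\pi_k(C-P)$, and we then take a maximum over $\pi$.

The maximizer $\pi$ is the projection of $\xi$ onto $\Delta_M$, and $\nabla_{y^k}h=-\pi_k\nabla P(y^k)$. By property 4 and nonexpansiveness of the projection, $\|\nabla h\|\le3$ and $\nabla h$ is $18$-Lipschitz. All components are therefore $43b^2$-smooth.

We may take $\sigma_i=3(1-b/n)$ for $i\le b$, and $\sigma_i=3b/n$ otherwise. Their $q$-mean $(\frac1n\sum_i\sigma_i^q)^{1/q}$ is at most $6(b/n)^{1/q}$, and it is zero when $b=n$.

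**One cell per pass.** For step $s$ of pass $k$, define

$$r_{(k-1)n+s}=\begin{cases}(k-1)(2b+1)+s,&s<b,\\ k(2b+1),&s\ge b.\end{cases}$$

We verify (8). Consider a point of $\mathcal S_{r_{t-1}}$ at a step $s\le b$. Cell $k$ is supported on its first $s-1$ coordinates, so its $w$ is zero. All later cells vanish.

Property 2 gives $\xi_k\ge-2k-1/2$, while $\xi_j\le-2k-2$ for $j>k$. A projection onto the simplex vanishes at any entry that is at least one below another entry. Hence $\pi_j=0$ for $j>k$, and the gradient vanishes on those cells. On cell $k$, the gradient is $\nabla Q$ plus a vector supported on $a$. Since $Q$ is tridiagonal, it is supported on the first $s$ coordinates.

At steps $s>b$, the component is $\mathcal C$, whose gradient vanishes on every zero cell. This proves (8).

**The gap.** On $\mathcal S_{r_{nK}}$, cell $M$ is zero. There $h\ge-2M-1/2$ and $\mathcal C\ge0$. At the point with $y^k=3Me$ for all $k$, we have $\mathcal C=0$ and $h\le-3M-2$. This point has norm at most $6M^{3/2}$. The gap in the mean is thus at least $bM/n$.

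Now replace each component $g$ by $\alpha g(\cdot/\delta)$, where

$$\delta=\frac R{6M^{3/2}},\qquad\alpha=\min\Big\{\frac{L\delta^2}{86b^2},\ \frac{\sigma\delta}{12}\Big(\frac nb\Big)^{1/q}\Big\}.$$

Lemma 6 applies and gives $\mathcal E_K\ge\alpha bM/n$, which is the first claim. When $b=n$ the components coincide, so the second restriction on $\alpha$ can be dropped. This gives the second claim. ∎

**Theorem 2 (Minimax rate).** Let $n,K\ge2$. Let $m_\star$ be the projection of

$$\Big(\frac{\sigma n^2K^{3/2}}{LR}\Big)^{\frac p{p+1}}$$

onto the interval $[1,n]$, and put

$$\mathcal R_K=\min\Big\{\frac{LR^2}{K^2},\frac{\sigma R}K\Big\}+\frac{m_\star LR^2}{(nK)^2}.$$

For the class defined by Assumptions 1 and 2,

$$\mathcal R_K\lesssim\mathcal E_K\lesssim p\,\mathcal R_K.$$

The upper bound is attained by a deterministic method. Consequently, (2) holds.

*Proof.* Write $\mathsf X=LR^2/(nK)^2$ and $\mathsf Y=\sigma R/\sqrt K$. Before projection, $m_\star$ is the solution of $m\mathsf X=\mathsf Ym^{-1/p}$.

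*Upper bound.* If $m_\star=n$, use (6) with $H=K$. Otherwise $\mathsf Ym_\star^{-1/p}\le m_\star\mathsf X$. In that case use (7) with $H=\lfloor K/2\rfloor$ and the largest odd $m\le m_\star$, which is at least $m_\star/3$. In both cases the error is $\lesssim p(m_\star\mathsf X+\sigma R/K)$.

Alternatively, spend each pass computing one full gradient. Applying Algorithm 1 to the one-component sum $f$, which has no dissimilarity, gives error at most $4LR^2/K^2$. Choose the option with the smaller bound.

*Lower bound.* Proposition 1 gives the first summand of $\mathcal R_K$. If $m_\star=1$, the last claim of Proposition 2 gives the second. Otherwise $\mathsf Ym_\star^{-1/p}\ge m_\star\mathsf X$. Take $b=\lceil n/m_\star\rceil$, so that $m=n/b\in[m_\star/2,m_\star]$. Proposition 2 gives

$$\mathcal E_K\gtrsim\min\{m\mathsf X,\mathsf Ym^{-1/p}\}\ge m_\star\mathsf X/2.$$

*Complexity.* Up to a factor two, $m_\star\mathsf X$ equals $\mathsf X+\min\{n\mathsf X,\mathsf X^{1/(p+1)}\mathsf Y^{p/(p+1)}\}$. Requiring each term of $\mathcal R_K$ to be at most $\varepsilon$ and solving for $nK$ gives (2). ∎

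**Remark 1 (The price of full acceleration).** The second entry of the last minimum in (2) is a weighted geometric mean of $\sqrt\kappa$ and $n\nu^2$. Hence $T(\varepsilon)=O_q(n+\sqrt\kappa+n\nu^2)$. This noise term cannot be reduced. Suppose that $T(\varepsilon)\le C_0\sqrt\kappa+g(n,\nu)$ for all parameters. Put $\sqrt\kappa=\eta n\nu^2$ in (2), with $\eta$ small in terms of $C_0$ and $q$. For all sufficiently large $n$ we get $T(\varepsilon)\ge2C_0\sqrt\kappa$, and so $g(n,\nu)\ge C_0\eta\,n\nu^2$.

**Remark 2 (Noise at the solution only).** Replace Assumption 2 by the assumption of [5], a $q$-th moment bound at $x^\star$, with any $\sigma_\star>0$. The minimax error is then $\Theta(LR^2/K^2)$. Full gradients give the upper bound. For the lower bound, use Proposition 1 with $\sigma=LR$. Its components are smooth, nonnegative and share a feasible zero. Their gradients at the solution therefore tend to zero with the perturbation used in Lemma 6. Under that assumption, no cyclic method removes the factor $n$.

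**Remark 3 (Pointwise moments).** Bound (6) needs only condition (3), since singleton windows have no error term and Lemma 5 uses the noise only at $\hat x$. Our lower bounds also apply to this larger class. So Theorem 2 holds under (3) whenever $m_\star=n$ or $nK\ge LR/\sigma$.

## 6 Conclusion, limitation, and outlook

Under uniform gradient dissimilarity with a bounded $q$-th moment, formula (2) gives the cost of a worst-case cyclic order. The optimization term of SGD can be recovered at an additional cost $O_q(n+n\nu)$. Recovering that of accelerated SGD costs order $n\nu^2$, and the window length gives the optimal trade-off between the two.

The result has three main limitations. The method needs the problem parameters and the horizon, and it stores one vector per window. Our reduction for randomized methods can require dimension exponential in $nK$, so it says nothing about moderate dimensions. Finally, under the pointwise condition (3), we have not determined the rate when both $m_\star<n$ and $nK<LR/\sigma$.

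## References

1. Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
2. Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
3. E. T. Copson. Note on series of positive terms. *J. London Math. Soc.*, 1928.
4. C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC, 2010.
5. Y. Gao, J. Rack and S. U. Stich. The dual averaging power-prox method with application to heavy-tail incremental gradient. arXiv:2606.10110, 2026.
6. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
7. A. Koloskova, N. Doikov, S. U. Stich and M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. ICML, 2024.
8. G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
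9. G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.*, 2022.
10. G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018.
11. Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.
12. Z. Liu and Z. Zhou. On the last-iterate convergence of shuffling gradient methods. ICML, 2024.
13. K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.
14. A. Nedić and D. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM J. Optim.*, 2001.
15. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
16. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
17. Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.*, 2009.
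18. K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.
19. T. H. Tran, K. Scheinberg and L. M. Nguyen. Nesterov accelerated shuffling gradient method for convex optimization. ICML, 2022.
20. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
21. N. M. Vural, L. Yu, K. Balasubramanian, S. Volgushev and M. A. Erdogdu. Mirror descent strikes again: optimal stochastic convex optimization under infinite noise variance. COLT, 2022.
22. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Auxiliary facts and technical lemmas

**Fact 1 (Weighted Hardy inequality [3]).** Let $p>1$, $\omega_t>0$, $d_t\ge0$ and $\Omega_t=\sum_{s\le t}\omega_s$. Then

$$\sum_t\omega_t\Big(\frac1{\Omega_t}\sum_{s\le t}\omega_sd_s\Big)^p\le\Big(\frac p{p-1}\Big)^p\sum_t\omega_td_t^p.$$

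*Proof of Lemma 2.* The form is nonnegative and translation invariant. For a unit jump, at most one interval at each depth is nonconstant, and the means of its children differ by at most one. Hence $V_N\le(1-\tau)\sum_\ell\tau^\ell=1$.

For the moment bound, write $D_I=\|\bar y_{I^-}-\bar y_{I^+}\|$ and $D_\ell^2=\sum_{\ell(I)=\ell}D_I^2$. Expand $y_i-\bar y$ along the path from the root to $i$. Each child contains at most two thirds of its parent, so the increment at $I$ has norm at most $\frac23D_I$.

An interval at depth $\ell$ with $|I|\ge2$ satisfies $|I|\le\lceil N2^{-\ell}\rceil\le2N2^{-\ell}$. Since $p\ge2$, the $p$-mean over $i$ of the increments at depth $\ell$ is at most

$$\frac23\Big(\sum_{\ell(I)=\ell}\frac{|I|}ND_I^p\Big)^{1/p}\le\frac23\,2^{1/p}\tau^\ell D_\ell\le\tau^\ell D_\ell.$$

By Minkowski's inequality and Cauchy–Schwarz, the $p$-mean of $\|y_i-\bar y\|$ is at most $\sum_\ell\tau^\ell D_\ell\le\sqrt{V_N}/(1-\tau)$. Finally, $1-2^{-1/p}\ge1/(2p)$. ∎

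## B Implementation of the correction

The matrix $W$ is never formed. Penalty (5) is a sum of terms $w_I\|\sum_sb_{I,s}z_s\|^2$, one for each tree node $I$. Therefore

$$v_t=\sum_Iw_I\langle b_I,\mathbf 1_t\rangle\sum_{s<t}b_{I,s}(z_s-x_0),\qquad\theta_t=\sum_Iw_I\langle b_I,\mathbf 1_t\rangle\langle b_I,\mathbf 1_{t-1}\rangle.$$

The factor $\langle b_I,\mathbf 1_t\rangle$ vanishes unless $I$ is an inner node containing the current step or an outer node containing the current window. There are $O(\log n)$ such nodes. It suffices to keep running sums for the outer tree and for the current path of the inner tree. A step then costs one gradient, one proximal operation and $O(d\log n)$ arithmetic operations. The memory is $O(m+\log n)$ vectors.

## C Missing proofs from Section 4

*Proof of Lemma 3.* Number the steps of the window $1,\dots,N$, and let $z_0$ denote the preceding iterate. Set $\Omega_0=0$ and $\bar z_0=z_0$. Define

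$$G_t(z)=A_kf_{i_t}(X(z)),\qquad l_t(z)=G_t(u_t)+k\langle g_t,z-u_t\rangle.$$

The function $G_t$ is convex with smoothness constant $Lk^2/A_k\le2L$, and $l_t\le G_t$ is its tangent at $u_t$. We have

$$\bar z_t-u_t=\frac{\omega_t}{\Omega_t}(z_t-z_{t-1}),\qquad\Omega_t\bar z_t=\Omega_{t-1}\bar z_{t-1}+\omega_tz_t.$$

Smoothness and convexity therefore give

$$\Gamma_t:=\Omega_tG_t(\bar z_t)-\Omega_{t-1}G_t(\bar z_{t-1})\le\omega_tl_t(z_t)+L\rho\|z_t-z_{t-1}\|^2.\tag{9}$$

Using $l_t(x^\star)\le G_t(x^\star)$ and convexity of $f_{i_t}$, we also have

$$l_t(z_t)\le A_{k-1}f_{i_t}(x_j^{k-1})+kf_{i_t}(x^\star)+k\langle g_t,z_t-x^\star\rangle.\tag{10}$$

Write $G_t=G+\eta_t$, where $G(z)=A_kf(X(z))$. By Assumption 2, $\eta_t$ is $k\sigma_{i_t}$-Lipschitz on $\operatorname{dom}\psi$. Note that $A_k\phi_j(x_j^k)=\sum_t\omega_tG_t(\bar z_N)$. The terms involving $G$ telescope, which leaves

$$A_k\phi_j(x_j^k)-\sum_t\Gamma_t=\sum_t\Big[\omega_t\big(\eta_t(\bar z_N)-\eta_t(\bar z_t)\big)+\Omega_{t-1}\big(\eta_t(\bar z_{t-1})-\eta_t(\bar z_t)\big)\Big].$$

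Since $\Omega_{t-1}(\bar z_t-\bar z_{t-1})=\omega_t(z_t-\bar z_t)$, the right side is at most $kE_{k,j}$. It vanishes identically when $N=1$. Combine this with (9) and (10). ∎

*Proof of Lemma 4.* The claim is immediate for singletons. For tents, fix a window, let $z^\circ$ be the unweighted mean of its iterates, and put

$$Z=\Big(\sum_t\omega_t\|z_t-z^\circ\|^p\Big)^{1/p},\qquad s_j=\Big(\sum_t\omega_t\sigma_{i_t}^q\Big)^{1/q}.$$

The triangle inequality gives

$$\|z_t-\bar z_t\|+\|\bar z_{k,j}-\bar z_t\|\le\|z_t-z^\circ\|+2\|\bar z_t-z^\circ\|+\|\bar z_{k,j}-z^\circ\|.$$

The three terms have $\omega$-weighted $\ell_p$ norms at most $Z$, $4Z$ and $Z$. The second bound is Fact 1 with $p/(p-1)\le2$, and the third is Jensen's inequality. Hölder's inequality, $\omega_t\le1$ and Lemma 2 now give

$$E_{k,j}\le6s_jZ\le12p\,s_j(4n/m)^{1/p}\sqrt{V_{k,j}}.$$

Each component has total weight one per round, and $q\le2$. Hence

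$$\Big(\sum_js_j^2\Big)^{1/2}\le\Big(\sum_js_j^q\Big)^{1/q}\le n^{1/q}\sigma.$$

Apply Cauchy–Schwarz over $(k,j)$, using $\sum_kk^2\le H^3$ and $4^{1/p}\le2$. ∎

*Proof of Lemma 5.* Write $x_j=x_j^H$, and let $x^\circ$ be the unweighted mean of these points. Put $d_j=\nabla\phi_j(\hat x)-\mu_j\nabla f(\hat x)$. Then $\sum_jd_j=0$ and $\sum_j\mu_j(\hat x-x_j)=0$. By convexity,

$$nf(\hat x)-\sum_j\phi_j(x_j)\le\sum_j\langle\nabla\phi_j(\hat x),\hat x-x_j\rangle=\sum_j\langle d_j,x^\circ-x_j\rangle.$$

Expand $d_j=\sum_{t\in J_j}\omega_t(\nabla f_{i_t}(\hat x)-\nabla f(\hat x))$ and apply Hölder's inequality over the steps of one round. By (3), $\mu_j\le2n/m$ and Lemma 2, the last sum is at most

$$n^{1/q}\sigma\Big(\sum_j\mu_j\|x_j-x^\circ\|^p\Big)^{1/p}\le2^{1+1/p}pn\sigma\sqrt{V_m(x_1,\dots,x_m)}.$$

Finally, $2^{1+1/p}\le3$ and $A_H\sqrt{V_m(x_1,\dots,x_m)}=H\sqrt{V^{\rm out}}$. ∎

## D Missing proofs from Section 5

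*Proof of Lemma 6.* We first make (8) insensitive to small values of the hidden coordinates. We then rotate the instance at random.

**Perturbation.** Fix $0<\lambda\le L/2$ and let $\varphi_i^\lambda=\varphi_i+\frac\lambda2\|\cdot\|^2$. These functions are $L$-smooth, satisfy (8), and have the same dissimilarities as the $\varphi_i$. Choose positive $\zeta_1,\dots,\zeta_D$ with

$$\zeta_{j+1}\ge\frac{4L}\lambda\sum_{l\le j}\zeta_l.$$

Rescaling makes $\|\zeta\|$ as small as we wish. Define

$$\tilde\varphi_i(y)=\min\{\varphi_i^\lambda(y+u):|u_j|\le\zeta_j\text{ for all }j\}.$$

This function is convex. If $u^*$ is the minimizer at $y$, then $\varphi_i^\lambda(\cdot+u^*)$ bounds $\tilde\varphi_i$ from above and touches it at $y$. Hence $\tilde\varphi_i$ is $L$-smooth, with $\nabla\tilde\varphi_i(y)=\nabla\varphi_i^\lambda(y+u^*)$. Each dissimilarity increases by at most $2L\|\zeta\|$, so Assumption 2 holds for small $\zeta$.

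Let $\Pi_r$ be the projection onto $\mathcal S_r$, and let $O_r=\{y:|y_j|<\zeta_j/2\text{ for all }j>r\}$. We claim that

$$\tilde\varphi_{i_t}(y)=\tilde\varphi_{i_t}(\Pi_{r_t}y)\qquad\text{for }y\in O_{r_{t-1}}.\tag{11}$$

Put $r=r_t$, and fix the first $r$ coordinates of a feasible $u$. The point $\Pi_r(y+u)$ is within $2\sum_{j\le r}\zeta_j$ of $\mathcal S_{r_{t-1}}$. By (8) and smoothness, the last $D-r$ coordinates of $\nabla\varphi_{i_t}^\lambda$ at this point have norm at most $2L\sum_{j\le r}\zeta_j$.

By strong convexity, the unconstrained minimizer over those coordinates has norm at most $(2L/\lambda)\sum_{j\le r}\zeta_j\le\zeta_{r+1}/2$. It is therefore reached by a feasible choice of $u_{r+1},\dots,u_D$. So the minimum does not depend on $y_{r+1},\dots,y_D$, which proves (11).

**Rotation.** Let $U$ be a uniformly random $d\times D$ matrix with orthonormal columns. Take $f_i(x)=\tilde\varphi_i(U^\top x)$ and $x_0=0$, and let $\psi$ be the indicator of the ball of radius $R$.

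Fix a cyclic method. Consider an auxiliary run in which step $t$ is answered using $x\mapsto\tilde\varphi_{i_t}(\Pi_{r_t}U^\top x)$, and count the output as query $nK+1$. Query $x_t$ of this run depends only on the seed and the first $r_{t-1}$ columns of $U$.

Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $d-D$. Its inner product with $x_t$ has second moment at most $R^2/(d-D)$. By Chebyshev's inequality and a union bound, $U^\top x_t\in O_{r_{t-1}}$ for all $t$, with probability tending to one as $d\to\infty$.

The sets $O_r$ are open. On this event, (11) therefore shows that all values and gradients in the auxiliary run are the true ones, so the two runs coincide. In particular, $U^\top\hat x$ lies within $\|\zeta\|$ of $\mathcal S_{r_{nK}}$.

The mean of the $\tilde\varphi_i$ tends to $\varphi$ uniformly on the ball as $\lambda,\|\zeta\|\to0$, and the error is always nonnegative. Average over $U$, and let first $d\to\infty$, then $\|\zeta\|\to0$, then $\lambda\to0$. ∎

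*Proof of Proposition 1.* Let $D=2K+1$, and fix the constant $y_0=R/\sqrt D$. For $r\ge0$, define

$$\chi(r)=\max_{0\le s\le\sigma/4}\Big(sr-\frac{s^2}L\Big)\ge\min\Big\{\frac{\sigma r}8,\frac{Lr^2}4\Big\}.$$

The function $\chi(\|\cdot\|)$ is convex, $L/2$-smooth and $\sigma/4$-Lipschitz. For $y\in\mathbb R^D$, let $d_{\rm odd}(y)$ and $d_{\rm even}(y)$ list the numbers $(y_{j-1}-y_j)/2$ for odd and even $j\in\{1,\dots,D\}$. Both are nonexpansive affine maps.

Let the first $\lfloor n/2\rfloor$ components be $\chi(\|d_{\rm odd}\|)$ and the others $\chi(\|d_{\rm even}\|)$. Every dissimilarity is at most $\sigma/2$. The gradient of the first function maps $\mathcal S_{2k-1}$ into itself, and that of the second maps $\mathcal S_{2k}$ into itself. Thus (8) holds with $r_t=2k-1$ in the first part of pass $k$, and $r_t=2k$ in the second.

All components vanish at $y=(y_0,\dots,y_0)$, which has norm $R$. On $\mathcal S_{2K}$, the differences $y_{j-1}-y_j$ sum to $y_0$, so their Euclidean norm is at least $R/D$. One of $d_{\rm odd}$ and $d_{\rm even}$ then has norm at least $R/(3D)$.

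Each of the two functions makes up at least a third of the components. Lemma 6 gives

$$\mathcal E_K\ge\frac13\,\chi\Big(\frac R{3D}\Big)\gtrsim\min\Big\{\frac{\sigma R}K,\frac{LR^2}{K^2}\Big\}.\qquad∎$$
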